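\documentclass{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\av}[1]{\langle #1\rangle}

\title[Global dynamics of a trilinear HIV model]{Global dynamics of an HIV model with trilinear immune growth: a sharp dichotomy under fast viral clearance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the five-dimensional HIV model of Allali, Harroudi and Torres, in which cytotoxic T lymphocytes (CTL) and antibodies both need uninfected helper cells in order to grow. Let $a$ and $d$ be the death rates of infected and uninfected cells. We prove that, if $a\ge d$ and free virus turns over sufficiently fast, every positive solution converges to one equilibrium, selected by the reproduction numbers. The condition $a\ge d$ is sharp. For every pair $a<d$, the other parameters can be chosen so that, for all sufficiently fast turnover, almost no positive solution converges; Hopf bifurcations also occur. This disproves the published statement that the coexistence equilibrium is always locally stable. For arbitrary turnover, and away from threshold values, we prove global stability when the equilibrium retains at least half of the healthy CD4 count. At the coexistence equilibrium this last result also needs $a\ge d$ and an explicit inequality.
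\end{abstract}

\maketitle

\section{Introduction}

CD4$^+$ T cells play two parts in HIV infection. They are the target of the virus, and they supply the help that the adaptive immune response needs. Wodarz and Nowak \cite{WN} described this help by a trilinear growth term. Their model can have two stable outcomes, so that a limited course of drugs may bring lasting immune control; see also \cite{KBKW}. A trilinear CTL term was then used in \cite{CRS}, and free virus was added in \cite{AHT18}. Allali, Harroudi and Torres \cite{AHT} made the antibody response depend on help as well:
\begin{equation}\label{sy}
\left\{\begin{aligned}
x'&=\lambda-dx-\beta xv,\\
y'&=\beta xv-ay-pyz,\\
v'&=aNy-\mu v-qvw,\\
z'&=cxyz-hz,\\
w'&=gxvw-\alpha w.
\end{aligned}\right.
\end{equation}
The unknowns $x,y,v,z,w$ stand for uninfected cells, infected cells, virions, CTL and antibodies. All parameters are positive. A solution is called \emph{positive} if its five initial values are positive.

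When immune growth does not depend on $x$, the outcome of infection is well understood. Lyapunov functions of Volterra type give global stability for the basic virus model \cite{Kor}, for models with CTL \cite{SWW,SZ}, and for models with both responses \cite{ZX}. Those proofs rest on a cancellation between immune growth and immune killing, which the factor $x$ destroys. For \eqref{sy} and its CTL submodel we know only of local results on the infection equilibria \cite{AHT18,AHT}. Such results cannot tell whether the outcome depends on the initial state, and hence whether temporary therapy can change it.

We answer this question when virions are short-lived, the regime suggested by clinical measurements \cite{Ram}. We call
\[
\lambda,\ d,\ \beta,\ a,\ p,\ c,\ h,\ g,\ \alpha,\ N/\mu,\ q/\mu
\]
the \emph{slow parameters}. They determine the equilibria. Increasing $\mu$ while keeping them fixed only speeds up the third equation. Our main result has two halves.
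\begin{itemize}
\item If $d\le a$ and $\mu$ exceeds a bound depending on the slow parameters, all positive solutions converge to one explicit equilibrium (Theorem~\ref{main}).
\item For every pair $d>a$, this fails for suitable slow parameters and all large $\mu$ (Theorem~\ref{hopf}).
\end{itemize}
The second half shows that Proposition~6 of \cite{AHT}, which asserts local stability of the coexistence equilibrium without restriction, is false. We prove it for $d\le a$. For arbitrary $\mu$, we obtain global stability under explicit conditions (Theorem~\ref{allmu}) and settle the submodel without CTL completely (Proposition~\ref{noz}).

The proof applies Volterra functions to the products $xy$ and $xv$. It controls the remaining terms by integrating along level lines of $x+(\beta/g)\ln w$, in the manner of storage functions for hysteresis operators \cite{JOA}. The local analysis uses the classical positive real functions of control theory.

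Section~\ref{s2} gives bounds on solutions. Section~\ref{s3} treats the equilibria, their local stability and the onset of oscillations. The global results are proved in Section~\ref{s4}. Section~\ref{s5} contains two examples, and Section~\ref{s6} concludes.

\section{Well-posedness of solutions}\label{s2}

Positivity and boundedness are discussed in \cite{AHT}. We need bounds that are uniform in the initial data and in $\mu$.

\begin{proposition}\label{bounds}
Nonnegative solutions of \eqref{sy} exist for all $t\ge0$, and positive components stay positive. There is a constant $C$ such that each nonnegative solution satisfies
\[
x\ge 1/C,\qquad x,y,v,z,w\le C
\]
for all large $t$. For $\mu\ge1$, the constant can be chosen to depend only on the slow parameters. If $d\le a$, then also
\begin{equation}\label{total}
x(t)+y(t)\le\lambda/d+(x(0)+y(0))e^{-dt}.
\end{equation}
\end{proposition}

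\begin{proof}
Every loss term is proportional to its own variable, which gives positivity. The inequality $(x+y)'\le\lambda-dx-ay$ gives \eqref{total} and $\limsup(x+y)\le B:=\lambda/\min(a,d)$. Hence
\[
\limsup v\le aNB/\mu,\qquad \liminf x\ge\lambda/(d+\beta aNB/\mu),
\]
and $x'$ is eventually bounded in the same uniform way. Finally,
\begin{align*}
\Big(z+\frac cp xy\Big)'&=-hz+\frac cp\,(x'y+\beta x^2v-axy),\\
\Big(w+\frac gq xv\Big)'&=-\alpha w+\frac gq\,(x'v+aNxy-\mu xv).
\end{align*}
These identities bound $z$ and $w$. For $\mu\ge1$, the numbers $1/q$, $N/q$ and $\mu/q$ are bounded in terms of the slow parameters.
\end{proof}

\section{Analysis of the model}\label{s3}

Write $F=\beta xv$ for the incidence, and put
\[
x_1=\frac{\mu}{\beta N},\qquad F_1=\lambda-dx_1,\qquad
F_2=\frac{ah}{cx_1},\qquad F_3=\frac{\alpha\beta}{g}.
\]
The reproduction numbers of \cite{AHT} are
\[
R_0=\frac{\lambda}{dx_1},\quad R^{CTL}=\frac{\lambda-F_2}{dx_1},\quad
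R^W=\frac{\lambda-F_3}{dx_1},\quad R_1=\frac{F_2}{F_3},\quad R_2=\frac{R^W}{R_1}.
\]
The last two are denoted there by $R_1^{CTL,W}$ and $R_2^{CTL,W}$.

\subsection{Stability of the disease-free equilibrium}

Let $E_f=(x_f,0,0,0,0)$, where $x_f=\lambda/d$. The following argument is standard; compare \cite{Kor}.

\begin{proposition}\label{free}
If $R_0\le1$, every nonnegative solution converges to $E_f$. If $R_0>1$, a solution with $y,v>0$ does not converge to $E_f$, and it satisfies $x<x_f$ for all large $t$.
\end{proposition}

\begin{proof}
If $x\to x_f$, then on the $\omega$-limit set we find successively $v=0$, $y=0$ and $z=w=0$. So the solution tends to $E_f$. For $R_0\le1$ this always happens, because
\[
(x-x_f\ln x+y+v/N)'\le-d(x-x_f)^2/x.
\]
For $1<\theta<R_0$, the derivative
\[
(Ny+\theta v)'=(\beta Nx-\theta\mu-\theta qw)v+N\big((\theta-1)a-pz\big)y
\]
is positive near $E_f$, which excludes convergence to $E_f$. In particular $x\ge x_f$ cannot hold forever, as this would force $x\to x_f$. The region $x<x_f$ is forward invariant.
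\end{proof}

\subsection{Infection steady states}

Assume $R_0>1$. An equilibrium other than $E_f$ satisfies $x=(\lambda-F)/d$, $y=F/(a+pz)$ and $v=F/(\beta x)$. There are four possibilities \cite{AHT}:
\[
\begin{array}{c|c|c|c|l}
 &F&pz/a&qw/\mu&\text{region}\\ \hline
E_1&F_1&0&0&R^{CTL}\le1,\ R^W\le1\\
E_2&F_2&R^{CTL}-1&0&R^{CTL}>1,\ R_1\le1\\
E_3&F_3&0&R^W-1&R^W>1,\ R_2\le1\\
E_4&F_3&R_2-1&R_1-1&R_1>1,\ R_2>1
\end{array}
\]
The four regions partition the case $R_0>1$, since $R^W=R_1R_2$ and $R_1\le1$ is equivalent to $R^{CTL}\ge R^W$. Let $E^*=(x^*,y^*,v^*,z^*,w^*)$ be the equilibrium selected by the last column. For $R_0\le1$ we set $E^*=E_f$.

For $R_0>1$, substitution shows that $E^*$ has incidence $F^*=\min(F_1,F_2,F_3)$, and that it is the only infection equilibrium satisfying
\begin{equation}\label{sat}
c^*:=cx^*y^*\le h,\qquad g^*:=gx^*v^*\le\alpha .
\end{equation}
Equality holds for each response that is present. We call $E^*$ \emph{nondegenerate} if the inequality is strict for each absent response. Near any other infection equilibrium, $z$ or $w$ grows exponentially. Together with Proposition~\ref{free}, this shows that \emph{a positive solution can converge only to $E^*$}.

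From now on we write
\[
b=\beta v^*,\quad A=a+pz^*,\quad M=\mu+qw^*,\quad k=hpz^*,\quad l=\alpha qw^*.
\]

\begin{proposition}\label{local}
Let $R_0>1$ and let $E^*$ be nondegenerate. Then $E^*$ is locally asymptotically stable if $E^*\ne E_4$, or if $k(d-A)\le dA^2$. The latter condition holds whenever $d\le a$.
\end{proposition}

\begin{proof}
Let $u_1,u_2,u_3$ be the relative deviations of $x,y,v$, and let $u_4=p(z-z^*)$, $u_5=q(w-w^*)$. At $E_4$ the linearization is
\begin{gather*}
u_1'=-du_1-b(u_1+u_3),\qquad u_2'=A(u_1+u_3-u_2)-u_4,\\
u_3'=M(u_2-u_3)-u_5,\qquad u_4'=k(u_1+u_2),\qquad u_5'=l(u_1+u_3).
\end{gather*}
Its characteristic polynomial is
\begin{equation}\label{P}
\begin{split}
P(s)={}&(s^2+As+k)\big[(s^2+l)(s+d)+bs^2\big]\\
&+Ms\big[(s^2+k)(s+d)+bs(s+A)\big].
\end{split}
\end{equation}
An absent response makes $k$ or $l$ zero. The corresponding zero root of $P$ must then be replaced by the negative eigenvalue $c^*-h$ or $g^*-\alpha$. No other root is zero: the lowest nonzero coefficient of $P$ is $MAb$, $Mkd$, $Ald$, $kld$ at $E_1,\dots,E_4$, in degree $2,1,1,0$ respectively. It remains to exclude roots with $\operatorname{Re}s\ge0$ and $s\ne0$.

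Such a root satisfies
\begin{equation}\label{pr}
s+\frac ls+\frac{bs}{s+d}+MH(s)=0,\qquad
H(s)=\frac{s^2+k+bs(s+A)/(s+d)}{s^2+As+k}.
\end{equation}
The function $H$ is analytic and bounded on the closed right half-plane, after cancelling a factor $s$ if $k=0$. For real $\omega\ne0$,
\[
\operatorname{Re}H(i\omega)=
\frac{(k-\omega^2)^2+\dfrac{b\omega^2}{d^2+\omega^2}\big(d\omega^2+dA^2-k(d-A)\big)}
{(k-\omega^2)^2+A^2\omega^2}.
\]
If $k(d-A)\le dA^2$, the minimum principle gives $\operatorname{Re}H\ge0$ on the half-plane. The left side of \eqref{pr} then has positive real part, a contradiction. This covers $E_1$ and $E_3$, where $k=0$.

At $E_2$ we have $l=0$. With $D=b+d$, the equation $P(s)=0$ becomes
\[
s+\frac ks+\frac{A(s^2+Ds+Mb)+Mbs}{s^2+(M+D)s+Md}=0.
\]
At $s=i\omega$, the real part of the last fraction has the sign of
\[
A(\omega^4+D^2\omega^2+M^2bd)+Mb(M+D)\omega^2>0,
\]
and the fraction tends to $A$ at infinity. The minimum principle again gives a contradiction.
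\end{proof}

\subsection{Sustained oscillations}

\begin{theorem}\label{hopf}
Let $d>a>0$. The other slow parameters can be chosen so that, for all large $\mu$, the equilibrium $E^*=E_4$ is unstable and Lebesgue almost every positive solution has no limit. Moreover, there is a one-parameter family of slow parameters, with these values of $a$ and $d$, along which $E_4$ undergoes a Hopf bifurcation for each large $\mu$.
\end{theorem}

\begin{proof}
Fix $A\in(a,d)$. For $b,k>0$ take
\begin{gather*}
\lambda=d+b,\quad \beta=b,\quad p=A-a,\quad h=k/p,\quad c=hA/b,\\
\alpha=g=2k,\quad q/\mu=1,\quad N/\mu=2A/(ab).
\end{gather*}
Then $E_4=(1,b/A,1,1,1)$, $M=2\mu$ and $l=kM$. By \eqref{P},
\[
P(s)/M=P_0(s)+M^{-1}s^2(s+b+d)(s^2+As+k),
\]
where $P_0=s^4+a_1s^3+a_2s^2+a_3s+a_4$ and
\[
a_1=k+d+b,\quad a_2=k(A+d+1)+bA,\quad a_3=k(k+Ad+d),\quad a_4=k^2d.
\]
The Hurwitz determinant $\Theta=a_1a_2a_3-a_3^2-a_1^2a_4$ is quadratic in $b$. Its leading coefficient is $kAd(A+1)-k^2(d-A)$, and we fix $k$ so large that this is negative. At $b=0$,
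\[
P_0=(s+d)\big(s^3+ks^2+k(A+1)s+k^2\big)
\]
has all its roots in the open left half-plane, so $\Theta(0)>0$. Thus $\Theta$ has a simple positive zero $b_0$, at which
\[
P_0=(s^2+a_3/a_1)(s^2+a_1s+a_1a_4/a_3).
\]
Orlando's formula states that $\Theta=\prod_{i<j}(s_i+s_j)$, where the $s_i$ are the roots. Hence the imaginary pair crosses to the right with nonzero speed as $b$ increases through $b_0$.

Simple roots depend smoothly on $(b,1/M)$, so $P$ has such a crossing near $b_0$ for all large $M$. Two further roots stay in the left half-plane. The fifth tends to $-\infty$, because the roots sum to $-(A+b+d+M)$. These are the hypotheses of the Hopf bifurcation theorem, which yields nonconstant positive periodic solutions.

Now fix $b$ slightly above $b_0$. For large $\mu$, the point $E_4$ is hyperbolic with two unstable eigenvalues. Its stable manifold has measure zero, and it contains every convergent positive solution.
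\end{proof}

\section{Global dynamics}\label{s4}

Unless stated otherwise, $R_0>1$ and a positive solution is fixed.

\subsection{Time averages}

\begin{lemma}\label{crit}
If $x(t)\to x^*$, then the solution converges to $E^*$.
\end{lemma}

\begin{proof}
On a complete orbit in the $\omega$-limit set, $x\equiv x^*$ and hence $v\equiv v^*$. Then $w'=(g^*-\alpha)w$, so the bounded function $w$ is constant. The third equation makes $y$ a positive constant, and the second makes $z$ constant. The limit set is connected and consists of equilibria, so it is a single point. That point must be $E^*$.
\end{proof}

\begin{lemma}\label{mean}
We have $\limsup_{T\to\infty}T^{-1}\int_0^TF\,dt\le F^*$. If $g^*<\alpha$, then $w$ decays exponentially. If $c^*<h$ and $x^*\ge\lambda/(2d)$, then $z$ decays exponentially.
\end{lemma}

\begin{proof}
Let $\tilde y'=F-a\tilde y$ with $\tilde y(0)=y(0)$, so that $y\le\tilde y$. Any sequence $T_j\to\infty$ has a subsequence along which all the time averages below converge; denote their limits by $\av{\cdot}$. The derivative of a bounded function has average zero. Thus $\av F=\lambda-d\av x=a\av{\tilde y}$.

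Put $\hat x=x-\av x$ and $\hat y=\tilde y-\av{\tilde y}$. Multiply $(\hat x+\hat y)'=-d\hat x-a\hat y$ by $\hat x+\hat y$ and average:
\[
d\av{\hat x^2}+a\av{\hat y^2}+(a+d)\av{\hat x\hat y}=0.
\]
So $\av{\hat x\hat y}\le0$, and $a\av{xy}\le\av x\av F$. Next, $vx'\le(\lambda-dx)x'/(\beta x)$, which gives $\av{vx'}\le0$. Averaging $(xv)'$ now yields $\mu\av{xv}\le aN\av{xy}$. Altogether,
\begin{equation}\label{avg}
x_1\av F\le a\av{xy}\le\av x\av F .
\end{equation}
Therefore $\av F=0$ or $\av x\ge x_1$, and in both cases $\av F\le F_1$. Since $\ln z$ and $\ln w$ are bounded above, $c\av{xy}\le h$ and $\av F\le F_3$. By \eqref{avg}, the first of these gives $\av F\le F_2$. Hence $\av F\le F^*$, and $\limsup t^{-1}\ln w\le g^*-\alpha$.

Under the last hypotheses, $z^*=0$ and $F^*\le\lambda/2$. Then \eqref{avg} gives
\[
a\av{xy}\le\av F(\lambda-\av F)/d\le F^*x^*=ax^*y^*,
\]
so $\limsup t^{-1}\ln z\le c^*-h$.
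\end{proof}

\subsection{Two integral inequalities}

Introduce the normalized variables
\begin{gather*}
X=\frac x{x^*},\quad Y=\frac y{y^*},\quad V=\frac v{v^*},\quad
n=\frac{a+pz}{A},\quad m=\frac{\mu+qw}{M},\\
\xi=X-1,\qquad I=XV,\qquad J=XY,\qquad r=Y/V.
\end{gather*}
With $\delta=d/b$ and $f(X)=1-\delta(X-1)$, the model reads
\begin{equation}\label{norm}
\begin{gathered}
X'=b\,(f(X)-I),\qquad Y'=A(I-nY),\qquad V'=M(Y-mV),\\
z'=(c^*J-h)z,\qquad w'=(g^*I-\alpha)w.
\end{gathered}
\end{equation}
Put $V_0(X)=f(X)/X$, so that $X'=bX(V_0-V)$, and put $G(s)=s-1-\ln s\ge0$. We work on an interval $[t_0,\infty)$ on which the bounds of Proposition~\ref{bounds} hold and $f(X)>0$. The latter is possible by Proposition~\ref{free}.

For functions of time, we write
\[
\varphi\preceq\psi\quad\text{if}\quad\sup_{T\ge t_0}\int_{t_0}^T(\varphi-\psi)\,dt<\infty,
\]
and $\varphi\approx\psi$ if the relation holds in both directions. If $L$ is bounded below, then $0\preceq L'$. Integrable functions and derivatives of bounded functions are $\approx0$. For instance,
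\begin{equation}\label{VX}
VX'\le V_0(X)X'\approx0 .
\end{equation}

\begin{lemma}\label{first}
For all parameter values,
\begin{equation}\label{star}
\delta\xi^2+\frac Xr+r-X-1\preceq\frac{YX'}{A}.
\end{equation}
\end{lemma}

\begin{proof}
The function
\[
L=\frac{G(J)}A+\frac{G(I)}M+\frac{\xi^2}{2b}
+\frac{p(z-z^*\ln z)}{Ac^*}+\frac{q(w-w^*\ln w)}{Mg^*}
\]
is bounded below. By \eqref{sat}, the derivatives of its last two terms are at most $(n-1)(J-1)$ and $(m-1)(I-1)$. Also,
\[
G(J)'=(J-1)\Big(\frac{X'}X+A\Big(\frac Xr-n\Big)\Big),\qquad
G(I)'=(I-1)\Big(\frac{X'}X+M(r-m)\Big).
\]
The terms with $n$ and $m$ cancel. Since $J=rI$,
\[
(J-1)\Big(\frac Xr-1\Big)+(I-1)(r-1)+\xi(f-I)=-\delta\xi^2+X+1-\frac Xr-r.
\]
Thus $L'$ is at most this expression plus $(Y-1/X)X'/A+(V-1/X)X'/M$. Now use $0\preceq L'$, $X'/X\approx0$ and \eqref{VX}.
\end{proof}

The next step uses the fact that antibodies grow in proportion to the incidence. Suppose that $g^*=\alpha$. Then
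\[
\sigma:=X+\frac b\alpha\ln w\qquad\text{satisfies}\qquad\sigma'=-d\xi .
\]
Along the solution, $\sigma$ is bounded above and $m=m(X,\sigma)$, where
\[
m(s,\sigma)=\big(\mu+qe^{\alpha(\sigma-s)/b}\big)/M,\qquad
\partial_\sigma m=-\partial_sm>0.
\]
The functions $\ln m(1,\cdot)$ and $m(1,\cdot)-1$ have primitives that are bounded below. Indeed, if $w^*>0$ they increase and change sign, and if $w^*=0$ they are positive and integrable at $-\infty$. Differentiating the primitives along the solution gives
\begin{equation}\label{ra}
\xi\ln m(1,\sigma)\preceq0,\qquad \xi\,(m(1,\sigma)-1)\preceq0 .
\end{equation}
Similarly, if $\int_1^XR(s,\sigma)\,ds$ is bounded along the solution and can be differentiated under the integral sign, then
\begin{equation}\label{rb}
R(X,\sigma)X'\approx d\,\xi\int_1^X\partial_\sigma R(s,\sigma)\,ds .
\end{equation}

\begin{lemma}\label{second}
Let $\widehat Y=\min\{mV,\,Af(X)/d\}$. For all parameter values,
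\[
\xi\ln m+\frac{\widehat YX'}{A}\preceq\big(\delta-\ln(1+\delta)\big)\xi^2 .
\]
\end{lemma}

\begin{proof}
Since $X'$ has the sign of $V_0-V$, we have $\widehat YX'\le RX'$ with $R=\min\{mV_0,Af/d\}$. If $g^*<\alpha$, then $m-1$ is integrable by Lemma~\ref{mean}. Hence $\xi\ln m\approx0$ and $RX'\approx\min\{V_0,Af/d\}X'\approx0$, which suffices.

Let $g^*=\alpha$. Set $u(s,\sigma)=d\,m(s,\sigma)/(As)$ and $\chi=\partial_\sigma\ln m>0$. Then
\[
R(s,\sigma)=\frac Ad f(s)\min\{u,1\},\qquad
\partial_\sigma u=u\chi,\qquad -\partial_su=u\Big(\chi+\frac1s\Big).
\]
The function $R$ is bounded and locally Lipschitz on the relevant range, and for each $\sigma$ we have $u=1$ for at most one $s$. By dominated convergence, $\int_1^XR\,ds$ is of class $C^1$ and \eqref{rb} applies. Also $\ln m(X,\sigma)=\ln m(1,\sigma)-\int_1^X\chi\,ds$. With \eqref{ra} we obtain
\[
\xi\ln m+\frac{RX'}A\preceq
\xi\int_1^X\big(f(s)\,u\,\mathbf 1_{\{u<1\}}-1\big)\chi\,ds .
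\]
For $X\ge1$ the right side is nonpositive, because $f(s)\le1$. For $X<1$ we use $f(s)\le f(X)$ and $\chi\le-\partial_su/u$ on $[X,1]$. Keeping only the positive part of the integrand and taking $u$ as the variable of integration, we bound the right side by
\[
|\xi|\int_{1/f(X)}^1\Big(f(X)-\frac1u\Big)du
=|\xi|\big(\delta|\xi|-\ln(1+\delta|\xi|)\big).
\]
Here $|\xi|<1$, so concavity gives $\ln(1+\delta|\xi|)\ge|\xi|\ln(1+\delta)$.
\end{proof}

\subsection{Fast viral clearance}

\begin{theorem}\label{main}
Fix any slow parameters with $d\le a$. There is $\mu_0$ such that, for all $\mu\ge\mu_0$, every positive solution of \eqref{sy} converges to $E^*$. If $R_0>1$ and $E^*$ is nondegenerate, it is then globally asymptotically stable among positive solutions.
\end{theorem}

\begin{proof}
By Propositions~\ref{free} and \ref{local}, it suffices to prove convergence for $R_0>1$. Let $\mu\ge1$. Constants $C$ depend only on the slow parameters. Constants $K$ may also depend on $\mu$ and on the solution, but not on time. Note that $b$, $A$, $\delta$, $\mu/M$ and $q/M$ do not depend on $\mu$.

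\emph{Step 1: pointwise bounds.} Put $\rho=r-m$. By \eqref{norm},
\begin{equation}\label{ric}
r'=A(X-nr)-Mr\rho .
\end{equation}
On $[t_0,\infty)$, the functions $X,n,m$ lie in $[1/C,C]$. The last term of \eqref{ric} is nonnegative for $r\le\inf m$ and nonpositive for $r\ge\sup m$. The first term is at least $1/C$ for small $r$ and at most $-1/C$ for large $r$. After increasing $t_0$, we therefore have $1/C\le r\le C$. Define
\[
\Delta=|\xi|+|V-1|+|r-1|+|m-1|+|n-1| .
\]
Then $|X'|$, $|n'|$, $|m'|$ and $|X-nr|$ are at most $C\Delta$.

The function $\Delta$ is uniformly continuous, so it is enough to show that it is square integrable. Suppose it is not. Let $\|\cdot\|$ be the norm of $L^2(t_0,T)$, and put
\[
[\varphi]=\limsup_{T\to\infty}\frac{\|\varphi\|}{\|\Delta\|}.
\]
This quantity is subadditive and $[\Delta]=1$. We show that it is small for each of the five terms of $\Delta$.

\emph{Step 2: the virus follows the infected cells.} By \eqref{ric}, $|\rho'+Mr\rho|\le C\Delta$. Multiplying by $\rho$ and integrating gives $M\|\rho\|^2\le K+C\|\rho\|\|\Delta\|$. Since $V'=MV\rho$, it follows that
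\[
[\rho]\le C/M,\qquad [V']\le C .
\]

\emph{Step 3: dissipation.} This is the only step that uses $d\le a$. By \eqref{total}, $Y\le Af(X)/d+Ke^{-dt}$. Since $Y=mV+\rho V$, we get
\[
|Y-\widehat Y|\le C|\rho|+Ke^{-dt}.
\]
Also $|\ln r-\ln m|\le C|\rho|$, and
\[
\frac Xr+r-X-1=XG(1/r)+G(r)-\xi\ln r .
\]
Lemmas~\ref{first} and \ref{second} now give
\[
\ln(1+\delta)\,\xi^2+G(r)\preceq C|\rho|\Delta .
\]
As $G(r)\ge(r-1)^2/C$, this means $\|\xi\|^2+\|r-1\|^2\le K+C\|\rho\|\|\Delta\|$. By Step~2,
\[
[\xi]+[r-1]+[m-1]\le CM^{-1/2}.
\]

\emph{Step 4: the other two terms.} The first equation of \eqref{norm} can be written as
\[
b(V-1)=-(\ln X)'-(b+d)\xi/X .
\]
Multiply by $V-1$ and integrate by parts. This gives
\[
\|V-1\|^2\le K+C\big(\|V'\|+\|\Delta\|\big)\|\xi\| .
\]
Hence $[V-1]\le CM^{-1/4}$. The same bound holds for $[Y-1]$ and $[I-1]$, because $Y=rV$ and $I=XV$. The second equation of \eqref{norm} gives
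\[
(n-1)^2=(n-1)(I-Y)-(n-1)Y'/A-(n-1)^2(Y-1).
\]
Integrating the middle term by parts and using $|n'|\le C\Delta$, we find
\[
\|n-1\|^2\le K+C\|\Delta\|\big(\|Y-1\|+\|I-1\|\big).
\]
So $[n-1]\le CM^{-1/8}$.

Adding the five bounds gives $1=[\Delta]\le CM^{-1/8}\le C\mu^{-1/8}$. This is impossible for $\mu>C^8$.
\end{proof}

Theorems~\ref{hopf} and \ref{main} and Proposition~\ref{local} combine into the announced dichotomy.

\begin{corollary}
For given $a,d>0$, the following are equivalent:
\begin{enumerate}
\item $d\le a$;
\item for every choice of the other slow parameters and all sufficiently large $\mu$, every positive solution converges;
\item for every choice of the other parameters with $R_1,R_2>1$, the equilibrium $E_4$ is locally asymptotically stable.
\end{enumerate}
\end{corollary}

\subsection{Arbitrary viral clearance}

We now put no restriction on $\mu$. The trilinear antibody response on its own never sustains oscillations.

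\begin{proposition}\label{noz}
Let $R_0>1$.
\begin{enumerate}
\item If $z^*=0$, a positive solution with $\int_0^\infty z\,dt<\infty$ converges to $E^*$.
\item A solution with $z\equiv0$ and all other components positive converges to $E_1$ if $R^W\le1$, and to $E_3$ if $R^W>1$.
\end{enumerate}
\end{proposition}

\begin{proof}
(1) We have
\[
\Big(1-\frac1I\Big)V'=\Big(V-\frac{\ln V}{X}\Big)'-\frac{X'\ln V}{X^2}.
\]
The function in the last parentheses is bounded below. Moreover, $X'\ln V\le X'\ln V_0(X)$, and $X'\ln V_0(X)/X^2\approx0$ because the logarithmic singularity at $f=0$ is integrable. Therefore
\[
0\preceq\frac1M\Big(1-\frac1I\Big)V'=Y-\frac YI-\frac mX(I-1).
\]
Since $n-1$ is integrable, we also have $0\preceq G(Y)'/A\approx I-Y-I/Y+1$. Add these relations, and use $I/Y+Y/I\ge2$ and $1-I=X'/b+\delta\xi$:
\[
0\preceq\Big(\frac{X'}b+\delta\xi\Big)\Big(\frac mX-1\Big).
\]
If $g^*<\alpha$, then $m-1$ is integrable and the right side is $\approx-\delta\xi^2/X$. If $g^*=\alpha$, apply \eqref{rb} with $R=m(s,\sigma)/s-1$. Since $(\partial_s+\partial_\sigma)R=-m/s^2$, the right side is
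\[
\approx\delta\xi\,(m(1,\sigma)-1)-\delta\xi\int_1^X\frac{m(s,\sigma)}{s^2}\,ds .
\]
The first term is $\preceq0$ by \eqref{ra}, and $m\ge\mu/M$. In both cases $\xi$ is square integrable. Being uniformly continuous, it tends to zero, and Lemma~\ref{crit} applies.

(2) The solution does not depend on $c$. Choose $c$ so small that $cB^2<h$, with $B=\lambda/\min(a,d)$. Then $cxy<h$ at every equilibrium and for all large times, and $E^*$ is $E_1$ or $E_3$ as stated. Lemmas~\ref{crit} and \ref{mean} used $z>0$ only to obtain $cxy\le h$ in the limit or on average. So they remain valid, and the proof of (1) applies.
\end{proof}

\begin{theorem}\label{allmu}
Let $R_0>1$, let $E^*$ be nondegenerate, and assume $x^*\ge\lambda/(2d)$. If $E^*=E_4$, assume in addition that $d\le a$ and
\begin{equation}\label{expl}
(\lambda-d\underline x)^2<4aR_2F_3\,\underline x,\qquad\text{where }\underline x=dx_1/a .
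\end{equation}
Then, for every $\mu>0$, the equilibrium $E^*$ is globally asymptotically stable among positive solutions.
\end{theorem}

\begin{proof}
Local stability is Proposition~\ref{local}. For $E^*=E_3$, convergence follows from Lemma~\ref{mean} and Proposition~\ref{noz}. In the other cases it suffices to prove
\begin{equation}\label{goal}
\frac{YX'}A\preceq\frac Xr+r-2\sqrt X .
\end{equation}
Indeed, \eqref{star} then gives $\big(\delta-(1+\sqrt X)^{-2}\big)\xi^2\preceq0$. The hypothesis on $x^*$ means $\delta\ge1$, and $X$ is bounded away from zero. So $\xi$ is square integrable, and Lemma~\ref{crit} applies.

Let $E^*$ be $E_1$ or $E_2$. Then $m-1$ is integrable, so $YX'\approx VX'+V'X'/M$. Differentiating $V=V_0-X'/(bX)$ gives
\[
V'X'=-\Big(\frac{(X')^2}{2bX}\Big)'+\frac{(X')^2}{X^2}\Big(\frac{X'}{2b}-1-\delta\Big)\preceq0,
\]
because $X'\le b(1+\delta)$. With \eqref{VX}, we obtain $YX'\preceq0$. This implies \eqref{goal}, whose right side is nonnegative.

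Let $E^*=E_4$, and put $x_\infty=\liminf x$. By \eqref{total} and the virus equation, $\limsup\beta v\le a(x_f-x_\infty)/x_1$. The first equation of \eqref{sy} then gives
\[
d(x_f-x_\infty)\le ax_\infty(x_f-x_\infty)/x_1 .
\]
Since $\underline x<x_f$, we conclude that $x_\infty\ge\underline x$. Here $A=aR_2$, so \eqref{expl} shows that, for large $t$,
\[
\frac{bf(X)^2}{AX}=\frac{(\lambda-dx)^2}{AF_3\,x}\le4 .
\]
Put $U=\sqrt X\,Y$. The numbers $I(U-f)$ and $U(f-I)$ have sum $f(U-I)$, so their product is at most $f^2(U-I)^2/4$. Hence
\[
\frac{YX'}A\approx\frac{(U-f)X'}{A\sqrt X}=\frac{b(U-f)(f-I)}{A\sqrt X}
\le\sqrt X\,\frac{(U-I)^2}{UI}=\frac Xr+r-2\sqrt X
\]
for large $t$, which proves \eqref{goal}.
\end{proof}

\section{Numerical examples}\label{s5}

Both examples use exact arithmetic. The simulations in \cite{AHT} take
\begin{gather*}
\lambda=1,\quad d=0.1,\quad \beta=0.00025,\quad a=0.2,\quad p=0.001,\quad N=2000,\\
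\mu=2.4,\quad q=0.01,\quad c=0.03,\quad h=0.2,\quad g=0.00013,\quad\alpha=0.12 .
\end{gather*}
Here $R_1=65/54$ and $R_2=225/169$, so $E^*=E_4$. Further, $x^*=100/13>\lambda/(2d)$, $F_3=3/13$ and $\underline x=12/5$. Condition \eqref{expl} reads $361/625<1296/2197$, which is true. By Theorem~\ref{allmu}, the convergence observed in \cite{AHT} from one initial state holds from every positive initial state.

For an instance of instability, take
\begin{gather*}
\lambda=100,\quad d=10,\quad\beta=1,\quad a=p=1/2,\quad N=200,\\
\mu=q=50,\quad c=2/9,\quad h=20,\quad g=1/9,\quad\alpha=10 .
\end{gather*}
Then $R_1=R_2=2$ and $E_4=(1,90,90,1,1)$. Formula \eqref{P} gives
\[
P(s)=s^5+201s^4+10610s^3+16500s^2+20000s+50000 .
\]
If no root had positive real part, the Routh--Hurwitz inequalities for $s^5P(1/s)$ would require $16500\cdot20000\ge10610\cdot50000$, which is false. So $E_4$ is unstable, although the hypotheses of \cite[Proposition~6]{AHT} hold. This example is not meant to be realistic for HIV: the parameter ranges listed in \cite{AHT} all have $d<a$.

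\section{Conclusion}\label{s6}

Under sufficiently fast viral clearance, and when infected cells die at least as fast as healthy ones, the reproduction numbers alone determine the outcome of infection in \eqref{sy}. If infected cells live longer than healthy ones, by however little, the two immune responses together can sustain oscillations.

This has a consequence for treatment. The drugs of \cite{AHT} multiply $\beta$ and $N$ by time-dependent factors in $[0,1]$, so a course of finite length takes a positive state to a positive state. Under the hypotheses of Theorem~\ref{main} or Theorem~\ref{allmu}, the solution returns to the same equilibrium once treatment stops, whatever the schedule. In these regimes the model cannot reproduce the switch to lasting immune control found in \cite{WN}.

We have not computed a useful numerical value of $\mu_0$. Whether $d\le a$ implies convergence for every $\mu$, beyond the cases of Theorem~\ref{allmu}, remains open.

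\end{document}
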